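\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ent}{\operatorname{H}}
\newcommand{\mi}{\operatorname{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lrow}{L_{\mathrm{row}}}
\newcommand{\Lcol}{L_{\mathrm{col}}}

\title{The Price of Local Sanitisation in the Privacy Funnel:\\ A Linear Program for Leaked Rows,\\ Undecidability for Leaked Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organisation that opens a database must protect the secrets that are correlated with its records. Worst-case guarantees in the Privacy Funnel are usually obtained by sanitising each record separately, because optimising over the whole database looks intractable. We study the unrestricted problem. The records are i.i.d.\ from a known finite distribution, the protocol sees the records but not the secrets, and every user needs Local Information Privacy against an attacker who knows all other secrets and has a side channel. The answer depends on what the side channel leaks. If it leaks a given fraction of the other rows, and we allow an additive privacy error $\delta_n$ that tends to zero subexponentially, then the optimal utility per user converges to the value of an explicit linear program. It can exceed the best local utility by an unbounded factor. If it leaks arbitrary columns, as in Side-channel Resistant Local Information Privacy, then no algorithm can decide whether the limiting utility reaches a given value. This holds for every fixed $\eps>0$ with $\ee^\eps$ rational, both for $\delta_n=0$ and for $\delta_n\to0$. The proof uses the polynomial Freiman--Ruzsa theorem to show that, for suitable distributions, a protocol that nearly meets a natural bound must contain a linear code.
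\end{abstract}

\section{Introduction}

Public data is most useful when it stays close to the data that was collected. However, a record that looks harmless can reveal a sensitive fact about its owner. The Privacy Funnel \cite{funnel} models this conflict. User $i$ has a record $X_i$ and a correlated secret $S_i$. An aggregator applies a random map $\mathcal R$ to the database $\vec X=(X_1,\ldots,X_n)$ and publishes the result $Y$.

\begin{problem}\label{prob:main}
Maximise $\mi(\vec X;Y)$ over all $\mathcal R$, subject to a worst-case bound on what $Y$ reveals about each $S_i$.
\end{problem}

Lopuha\"a-Zwakenberg, Tong and \v{S}kori\'c \cite{source} avoid the exponential size of this problem by using \emph{local} protocols, which treat each record separately. They find the best local protocol under Local Information Privacy (LIP) from the vertices of a polytope $\Delta$. For records with several attributes they introduce Side-channel Resistant LIP (SRLIP), which must survive the disclosure of any set of attributes. Two questions remain about the problem that was set aside:
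\begin{enumerate}
\item How much utility does the restriction to local protocols cost?
\item Is the unrestricted problem inherently hard, or does it simplify as $n\to\infty$, as many coding problems do?
\end{enumerate}

\subsection{New contributions}

We think of the database as a table whose rows are users and whose columns are attributes. As in differential privacy, the attacker knows the secrets of all users except the target. He also obtains either some rows or some columns of the table. Privacy may fail by an additive term $\delta_n$; the definitions are in Section~\ref{sec:setting}.

\begin{theorem}[Theorems \ref{thm:row} and \ref{thm:col} paraphrased]
Consider i.i.d.\ users with a known finite distribution, and protocols that see only $\vec X$.
\begin{enumerate}
\item Suppose that up to $\theta n$ rows of other users may leak, that $\delta_n\to0$, and that $\delta_n=\ee^{-o(n)}$. Then the optimal utility per user converges to the value of a linear program on the vertices of $\Delta$.
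\item Suppose that any set of columns may leak, that $\ee^\eps>1$ is a fixed rational number, and that $\delta_n\to0$, where $\delta_n=0$ is allowed. Then it is undecidable, given the distribution and a value, whether the limiting optimal utility per user reaches that value.
\end{enumerate}
\end{theorem}

The first part gives the exact asymptotic price of locality in the row model. At $\theta=1$ the program is that of \cite{source}, so local protocols are optimal against an attacker who knows all other rows. For every $\theta<1$ they can lose an unbounded factor, even for binary data. The optimum is approached by a local protocol followed by one hash of the database.

The second part is our main result. It shows that the obstacle to optimal side-channel resistant sanitisation goes beyond exponential running time. Assuming Schanuel's conjecture, it also excludes every single-letter formula with computably bounded auxiliary alphabets (Corollary~\ref{cor:formula}). The result concerns exact comparison with a threshold. We do not show that the optimum cannot be approximated.

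\subsection{Related work}

Later work on local protocols includes asymmetric versions of LIP and cheaper mechanisms \cite{lift}, approximations for small $\eps$ \cite{geometry}, and protocols for uncertain distributions \cite{robust}. Hardness results for optimal locally differentially private channels appear in \cite{hard}. These papers concern finite optimisation problems for one record.

Block coding with an average-case privacy measure goes back to Yamamoto \cite{yamamoto} and was developed for databases in \cite{sankar}. Benefits of processing records jointly were observed in \cite{calmon,sample}. Our requirements are in the spirit of Pufferfish privacy \cite{pufferfish}. The proof of Theorem~\ref{thm:row} combines privacy amplification \cite{ill,bbcm} with per-user conditional mutual information, as used in \cite{cuffyu}. Its worst case over side information resembles the wiretap models of \cite{ozarow,goldfeld}.

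Uncomputability is known for channels with memory \cite{elkouss}. Undecidability is known for network coding and conditional independence implication \cite{li,ky}, and for membership of the closed entropy cone \cite{yashfe}. Our problem has a memoryless source, one encoder and no decoding requirement. The closest work is that of K\"uhne and Yashfe \cite{ky}, who encode the word problem of a sofic group in approximate subspace arrangements. Proposition~\ref{prop:group} is a variant of their result and follows their idea. We prove it because we need a different form. The new step is Theorem~\ref{thm:equiv}, which turns such arrangements into a privacy problem with a fixed positive $\eps$. It uses Shamir's secret sharing \cite{shamir} and the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{ggmt1,ggmt2}.

\section{Mathematical Setting}\label{sec:setting}

The pairs $(S_i,X_i)$ are independent with a known law $p$, the \emph{source}. The finite sets $\mathcal S$ and $\mathcal X$ are the supports of its marginals. A record may consist of attributes $X=(X^1,\ldots,X^m)$; not every combination of attribute values has to occur. We write $X^J=(X^j)_{j\in J}$ and $S_{-i}=(S_k)_{k\ne i}$. A \emph{protocol} is a random map from $\mathcal X^n$ to a finite set, with output $Y$. Logarithms are natural, and $\ee^{\pm\zeta}$ denotes a factor in $[\ee^{-\zeta},\ee^{\zeta}]$.

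\begin{definition}
Let $\Omega$ be an event of positive probability. A protocol satisfies $(\eps,\delta)$-LIP for user $i$ given $\Omega$ if, for every set $A$ of outputs and every $s$ with $\PP(S_i=s\mid\Omega)>0$,
\begin{align*}
\PP(Y\in A\mid S_i=s,\Omega)&\le \ee^\eps\,\PP(Y\in A\mid\Omega)+\delta,\\
\PP(Y\in A\mid\Omega)&\le \ee^\eps\,\PP(Y\in A\mid S_i=s,\Omega)+\delta.
\end{align*}
\end{definition}

\begin{definition}
Let $\theta\in[0,1]$. In the \emph{row model}, we require $(\eps,\delta)$-LIP for every $i$ given every possible value of $S_{-i}$ and of any set of at most $\theta n$ records other than $X_i$. In the \emph{column model}, we require it for every $i$ and $J\subseteq\{1,\ldots,m\}$, given every possible value of $S_{-i}$ and $(X_1^J,\ldots,X_n^J)$.
\end{definition}

For $n=1$ and $\delta=0$ these are $\eps$-LIP and $\eps$-SRLIP as defined in \cite{source}. A local $\eps$-LIP protocol, applied to every record, is admissible in the row model. A local $\eps$-SRLIP protocol is admissible in the column model.

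Fix $\eps>0$ and a sequence $\delta_n\to0$. The \emph{loss} is
\[
L=\liminf_{n\to\infty}\ \inf_{\mathcal R}\ \tfrac1n\ent(\vec X\mid Y),
\]
where $\mathcal R$ ranges over the protocols admissible with parameters $(\eps,\delta_n)$. We write $\Lrow(\theta)$ and $\Lcol$ for the two models. The limiting optimal utility per user is $\ent(X)-L$.

Consider a one-record protocol with output $U$, and let $v_U$ be the posterior distribution of $X$. Put $f_s(x)=p_{x|s}/p_x$. Then $\EE v_U=p_X$ and $\PP(u\mid s)/\PP(u)=\langle v_u,f_s\rangle$. As observed in \cite{source}, the protocol is $\eps$-LIP exactly when all its posteriors lie in
\[
\Delta=\{v\text{ a distribution on }\mathcal X:\ \ee^{-\eps}\le\langle v,f_s\rangle\le\ee^\eps\text{ for all }s\}.
\]
Define $\kappa=\eps(\ee^\eps-1)/(\ee^\eps+1)$.

\begin{lemma}\label{lem:delta}
Let $\varphi$ be a continuous function on the distributions on $\mathcal X$. As $\delta\to0$, uniformly over one-record $(\eps,\delta)$-LIP protocols,
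\[
\EE\varphi(v_U)\ge\min_\nu\int\varphi\,\mathrm d\nu-o(1),
\]
where $\nu$ ranges over probability measures on $\Delta$ with mean $p_X$. In particular, $\operatorname{KL}(p_{U|s}\,\|\,p_U)\le\kappa+o(1)$ for every $s$.
\end{lemma}

\begin{proof}
The privacy conditions give $\EE(\langle v_U,f_s\rangle-\ee^\eps)_+\le\delta$ and $\EE(1-\ee^\eps\langle v_U,f_s\rangle)_+\le\delta$. Hence any weak limit of laws of $v_U$, as $\delta\to0$, is supported on $\Delta$ and has mean $p_X$. Weak compactness proves the first claim.

The divergence is $\EE[t\ln t]$ for $t=\langle v_U,f_s\rangle$. If $t\in[\ee^{-\eps},\ee^\eps]$ has mean $1$, convexity shows that this is largest when $t$ takes only the two endpoint values. It then equals $\kappa$. Apply the first claim to $\varphi=-t\ln t$.
\end{proof}

\section{Optimising $\mathcal R$ against Leaked Rows}

About each other user, the attacker knows either a secret or a whole record. We represent this by an element $z$ of the disjoint union $\mathcal Z=\mathcal S\sqcup\mathcal X$. Let $W_z$ be the resulting law of the record: $W_s=p_{X|s}$, and $W_x$ is the point mass at $x$. Put $f_z(x)=W_z(x)/p_x$ and
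\begin{align*}
\varphi_z(v)&=\textstyle\sum_x v(x)f_z(x)\ln f_z(x)-\langle v,f_z\rangle\ln\langle v,f_z\rangle,\\
\mathcal M_\theta&=\{\mu\text{ a distribution on }\mathcal Z:\ \mu(\mathcal X)\le\theta,\ \textstyle\sum_z\mu_zW_z=p_X\}.
\end{align*}
Each $\varphi_z$ is continuous and concave, and $\mathcal M_\theta$ is a polytope containing $p_S$. Suppose $Z\sim\mu\in\mathcal M_\theta$, $X\sim W_Z$, and $U$ is generated from $X$. Then $\PP(z,x\mid u)=v_u(x)\mu_zf_z(x)$, so
\begin{equation}\label{eq:bilinear}
\mi(X;Z\mid U)=\sum_z\mu_z\,\EE\varphi_z(v_U).
\end{equation}

\begin{theorem}\label{thm:row}
Let $\delta_n\to0$ with $\delta_n=\ee^{-o(n)}$. Let $v_1,\ldots,v_k$ be the vertices of $\Delta$. Then
\begin{equation}\label{eq:lp}
\Lrow(\theta)=\min_{\substack{\lambda\ge0\\ \sum_u\lambda_uv_u=p_X}}\ \max_{\mu\in\mathcal M_\theta}\ \sum_{u,z}\lambda_u\mu_z\,\varphi_z(v_u),
\end{equation}
and the $\liminf$ defining $\Lrow(\theta)$ is a limit.
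\end{theorem}

The right-hand side is a bilinear minimax problem over two polytopes, and so is a linear program.

\begin{proof}
Call the right-hand side $L^*$.

\emph{Lower bound.} Take $\mu\in\mathcal M_\theta$, and assume first that $\mu(\mathcal X)<\theta$ or $\theta=0$. Draw $Z_i$ independently from $\mu$, and then $X_i$ from $W_{Z_i}$. This gives $(\vec X,Y)$ its original law. Since the $Z_i$ are independent,
\begin{align*}
\ent(\vec X\mid Y)&\ge\mi(\vec X;\vec Z)-\mi(Y;\vec Z)\\
&\ge\sum_i\big(\mi(X_i;Z_i)-\mi(Y;Z_i\mid Z_{-i})\big)
=\sum_i\mi(X_i;Z_i\mid Y,Z_{-i}).
\end{align*}
With probability $1-o(1)$, at most $\theta n$ entries of $Z_{-i}$ lie in $\mathcal X$. For such a value of $Z_{-i}$, the channel from $X_i$ to $Y$ is a one-record $(\eps,\delta_n)$-LIP protocol. Apply \eqref{eq:bilinear} and Lemma~\ref{lem:delta}. By concavity, the minimising $\nu$ can be taken on the vertices of $\Delta$. Therefore
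\[
\Lrow(\theta)\ge\min_\lambda\sum_{u,z}\lambda_u\mu_z\varphi_z(v_u).
\]
Mixing $\mu$ with $p_S$ and using continuity extends this to all of $\mathcal M_\theta$. The minimax theorem gives $\Lrow(\theta)\ge L^*$.

\emph{Upper bound.} An optimal $\lambda$ defines the local $\eps$-LIP protocol $\PP(u\mid x)=\lambda_uv_u(x)/p_x$. Put $R=\ent(X\mid U)-L^*$. Let $H_z$ be the value of $\ent(X\mid U)$ when $X\sim W_z$. By \eqref{eq:bilinear}, $\sum_z\mu_zH_z\ge R$ on $\mathcal M_\theta$.

If $R\le0$, the local protocol suffices. Otherwise fix $0<\eta<R/3$. By compactness there is a $t>0$ such that
\begin{equation}\label{eq:near}
\mu(\mathcal X)\le\theta,\quad \Big\|\sum_z\mu_zW_z-p_X\Big\|_1\le2t
\quad\Longrightarrow\quad \sum_z\mu_zH_z\ge R-\eta.
\end{equation}
Draw $g$ from a two-universal family of hash functions with $b=\lfloor n(R-3\eta)/\ln2\rfloor$ output bits. If the empirical distribution of $\vec X$ is within $t$ of $p_X$ in $\ell_1$, call $\vec X$ typical and set $V=g(\vec X)$. Otherwise let $V$ be a fresh uniform string. Publish $Y=(\vec U,g,V)$.

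Fix $\vec z\in\mathcal Z^n$ with empirical distribution $\mu$ satisfying $\mu(\mathcal X)\le\theta$, and let the $X_i\sim W_{z_i}$ be independent. We claim that $Y$ is exponentially close in total variation to $(\vec U,g,V')$, with $V'$ an independent uniform string, uniformly in $\vec z$.

If $\|\sum_z\mu_zW_z-p_X\|_1>2t$, then $\vec X$ is typical with exponentially small probability, by Hoeffding's inequality, and the claim follows. Otherwise \eqref{eq:near} and Hoeffding's inequality give
\begin{equation}\label{eq:minent}
\PP(\vec X\mid\vec U,\vec z)\le\ee^{-n(R-2\eta)}
\end{equation}
outside an event of exponentially small probability. The leftover hash lemma \cite{ill,bbcm} says the following: if a subprobability mass function is bounded by $\beta$, then its image under $g$ has expected $\ell_1$ distance at most $\sqrt{2^b\beta}$ from the uniform measure of equal mass. Apply this for each $\vec u$ to the conditional law of $\vec X$, restricted to typical vectors satisfying \eqref{eq:minent}. The distance is at most $\ee^{-\eta n/2}$. On atypical vectors $V$ is already uniform. This proves the claim.

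The release $(\vec U,g,V')$ is admissible with $\delta=0$. So $Y$ is admissible with an exponentially small $\delta$, which is eventually below $\delta_n$. Averaging the claim over $\vec z=\vec S$ gives $\ent(V\mid\vec U,g)=b\ln2-o(n)$. Also $\ent(V\mid\vec X,\vec U,g)=o(n)$. Hence
\[
\ent(\vec X\mid Y)=n\ent(X\mid U)-b\ln2+o(n)=n(L^*+3\eta)+o(n).
\]
Let $\eta\to0$.
\end{proof}

For $\theta=1$, the maximum in \eqref{eq:lp} is attained by $Z=X$. The objective is then $\sum_u\lambda_u\ent(v_u)$, which is the local program of \cite{source}.

As an example, let $X$ be a uniform bit, and let $S$ differ from $X$ with probability $\beta\in(0,\frac12)$, independently of $X$. Here $\Delta$ is an interval, so $\lambda$ is unique and $U$ is the optimal local output. By symmetry,
\[
\Lrow(\theta)=\theta\ent(X\mid U)+(1-\theta)\mi(X;S\mid U).
\]
As $\eps\to0$, the local utility tends to zero, while the optimal utility tends to $(1-\theta)\ent(X\mid S)$.

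\begin{remark}\label{rem:pure}
Theorem~\ref{thm:row} is false for $\delta_n=0$. In that case, revealing the secrets one at a time gives $\PP(y\mid\vec s)\le\ee^{n\eps}\PP(y)$. Since $\PP(y\mid\vec s)\ge\PP(y\mid\vec x)\PP(\vec x\mid\vec s)$, the loss is at least $\EE\ln\max_sf_s(X)-\eps$. In the example this is $\ln(2-2\beta)-\eps$. For small $\eps$ it exceeds $\mi(X;S)$, and hence the value of \eqref{eq:lp} at $\theta=0$.
\end{remark}

\section{Multiple Attributes}\label{sec:col}

\begin{theorem}\label{thm:col}
Fix $\eps>0$ with $\ee^\eps$ rational, and a sequence $\delta_n\ge0$ tending to zero. There is no algorithm that, given a source with rational probabilities and a positive integer $k$, decides whether $\Lcol\le\ln k$.
\end{theorem}

By a \emph{single-letter formula} we mean an expression, computable from the alphabets, that is built from entropies using finitely many maxima and minima over distributions on specified finite sets, subject to polynomial or entropy constraints.

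\begin{corollary}\label{cor:formula}
Under the hypotheses of Theorem~\ref{thm:col}, and assuming Schanuel's conjecture, $\Lcol$ has no single-letter formula.
\end{corollary}

\begin{proof}
Such a formula would express $\Lcol\le\ln k$ as a first-order sentence about the ordered real field with exponentiation. Schanuel's conjecture implies that this theory is decidable \cite{mw}.
\end{proof}

The proof of Theorem~\ref{thm:col} passes through a problem in linear algebra. Let $\FF=\FF_q$ with $q$ prime. For a subspace $C\subseteq\bigoplus_{e\in E}V_e$, let $\pi_e$ be the projection onto $V_e$. For $B\subseteq E$, put
\[
C_B=\{c\in C:\pi_e(c)=0\text{ for all }e\in B\}.
\]

\begin{definition}
A \emph{system} consists of a nonempty finite set $E$, a family $\mathcal B$ of proper subsets of $E$, and a chain $\varnothing=B_0\subsetneq\cdots\subsetneq B_r=E$ with $B_0,\ldots,B_{r-1}\in\mathcal B$. An \emph{$\eta$-realisation} consists of finite-dimensional $\FF$-vector spaces $V_e$, a subspace $C\subseteq\bigoplus_eV_e$ and a scale $M>0$ such that
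\begin{equation}\label{eq:real}
\dim C\le(r+\eta)M,\qquad \dim\pi_e(C_B)\ge(1-\eta)M\quad(B\in\mathcal B,\ e\notin B).
\end{equation}
The system is \emph{realisable} over $\FF$ if it has an $\eta$-realisation for every $\eta>0$.
\end{definition}

\begin{proposition}[after \cite{ky}]\label{prop:group}
There is a finitely presented group with undecidable word problem, and an algorithm that maps each word to a system, with the following property. For every prime $q$, the system is realisable over $\FF_q$ if and only if the word is nontrivial in the group.
\end{proposition}

The proof is in Appendix~\ref{app}.

\subsection*{The source of a system}

Write $\ee^\eps=N_1/N_2$ with positive integers $N_1,N_2$, and put $N=N_1+N_2$. Choose a prime $q\ge\max\{N,\#\mathcal B+3\}$, which is necessarily odd. Draw the following independently:
\begin{itemize}
\item for each $e\in E$, a pair $D_e=(T_e,G_e)$, uniform on $\FF\times\{0,\ldots,N-1\}\subseteq\FF^2$;
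\item for each $e\in E$, a key $\rho_e=(\rho'_e,\rho''_e)$, uniform on $\FF^2$;
\item a \emph{mode} $e^*$, uniform on $E$;
\item a residue $\xi$ modulo $N$, which takes $N_2$ fixed values with probability $\ee^\eps/N$ each, and the other $N_1$ values with probability $\ee^{-\eps}/N$ each.
\end{itemize}
The secret is
\[
S=\big(e^*,\ T_{e^*},\ (G_{e^*}+\xi)\bmod N\big).
\]
Choose distinct slopes $\alpha_B\in\FF\setminus\{0,1,2\}$ for $B\in\mathcal B$. The attributes are indexed by
\[
\mathcal A=\{(B,\alpha_B):B\in\mathcal B\}\ \cup\ \{(B_t,\alpha):0\le t<r,\ \alpha\in\{0,1,2\}\}.
\]
With $D_B=(D_e)_{e\in B}$, they are
\[
X^{(B,\alpha)}=(D_B,\ \rho+\alpha D).
\]
Two attributes with different slopes determine $(D,\rho)$, so we identify $X$ with $(D,\rho)$. Attributes with the same slope are nested. Thus \emph{every set of attributes is equivalent to no attribute, to one attribute, or to all of $X$}.

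Each ingredient has a purpose. The modes let the attacker test every $e\in E$. The keys make unions of side channels harmless, and the slopes $0,1,2$ will force linearity. The variables $G_e$ use up the privacy budget exactly, since a direct calculation gives
\begin{equation}\label{eq:kappa}
\mi\big(G_e;(G_e+\xi)\bmod N\big)=\ln N-\ent(\xi)=\kappa.
\end{equation}

\begin{theorem}\label{thm:equiv}
For this source and any $\delta_n\ge0$ tending to zero, $\Lcol\ge2r\ln q$. Equality holds if and only if the system is realisable over $\FF_q$.
\end{theorem}

Theorem~\ref{thm:col} follows from Proposition~\ref{prop:group} and Theorem~\ref{thm:equiv}, with $k=q^{2r}$. The next two sections prove Theorem~\ref{thm:equiv}.

\section{Explicit Protocols}\label{sec:ach}

Suppose that the system is realisable. We construct protocols with $\delta=0$ whose loss approaches $2r\ln q$. They add noise of low entropy that looks uniform to every attacker.

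For $B\in\mathcal B$ and a sequence of modes $\vec e\in E^n$, put $I=\{i:e_i\notin B\}$. Let $\Pi_{B,\vec e}\colon(\FF^E)^n\to\FF^I$ select coordinate $e_i$ of user $i$, for each $i\in I$.

\begin{lemma}\label{lem:noise}
Fix $\eta\in(0,\frac14)$ and $\zeta>0$. For all large $n$ there is a subspace $K\subseteq(\FF^E)^n$ with
\[
\dim K\le\frac{r+\eta}{1-2\eta}\,n+O(1),
\]
and for each $B\in\mathcal B$ there are a subspace $K_B\subseteq K$ and a list $\Sigma_B$ of $O(n)$ vectors, with the following properties. All vectors of $K_B$ and $\Sigma_B$ vanish on the coordinates in $B$. If $d_B$ is the sum of a uniform element of $K_B$ and an independent uniform entry of $\Sigma_B$, then
\begin{equation}\label{eq:flat}
\PP(\Pi_{B,\vec e}\,d_B=w)=\ee^{\pm\zeta}q^{-\#I}\qquad\text{for all }\vec e\in E^n,\ w\in\FF^I.
\end{equation}
\end{lemma}

\begin{proof}
A direct sum of copies of an $\eta$-realisation is again one. We may therefore take an $\eta$-realisation with $n\le(1-2\eta)M\le n+O(1)$. Choose independent uniform linear functionals $g_{e,i}$ on $V_e$, for $e\in E$ and $i\le n$. Let $K$ and $K_B$ be the images of $C$ and $C_B$ under $c\mapsto(g_{e,i}(\pi_ec))_{e,i}$.

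Fix $B$ and $\vec e$. For $i\in I$, the functional $g_{e_i,i}\circ\pi_{e_i}$ on $C_B$ is uniform in a space of dimension at least $(1-\eta)M$. Given its predecessors, it lies in their span with probability at most $q^{n-(1-\eta)M}\le q^{-\eta n}$. So $\Pi_{B,\vec e}K_B$ has codimension at least $t$ in $\FF^I$ with probability at most $2^nq^{-\eta nt}$. There are $\#\mathcal B\,(\#E)^n$ pairs $(B,\vec e)$. For a large enough constant $t$, we can therefore fix the functionals so that all these codimensions are below $t$.

Let $\Sigma_B$ consist of $\ell$ independent uniform vectors that vanish on $B$. Their images in $\FF^I/\Pi_{B,\vec e}K_B$ are uniform, and this quotient has at most $q^t$ elements. By Hoeffding's inequality, the frequency of a given element is within a factor $\ee^{\pm\zeta}$ of its mean, except with probability $2\exp(-2\ell(1-\ee^{-\zeta})^2q^{-2t})$. A union bound shows that some lists with $\ell=O(n)$ work for all $B$, all $\vec e$ and all elements. Adding a uniform element of $K_B$ gives \eqref{eq:flat}.
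\end{proof}

\emph{The protocol.} Fix $\tau\in(0,1)$. We choose $\zeta$ below, depending on $\tau$ but not on $n$. The output is $Y=(\vec U,Y')$, generated as follows.
\begin{enumerate}
\item Independently for each user, $U_i$ is that user's pair $(G,\rho'')$ with probability $1-\tau$. Otherwise it is a uniform element of the range of this pair.
\item Draw $k,k'$ uniformly from $K$, and $\sigma_{B,\alpha}$ uniformly from $\Sigma_B$ for each $(B,\alpha)\in\mathcal A$, all independently. Put
\[
\Xi=(k,k')+\sum_{(B,\alpha)\in\mathcal A}(\sigma_{B,\alpha},-\alpha\sigma_{B,\alpha}),\qquad Y'=(\vec T,\vec\rho\,')+\Xi.
\]
\end{enumerate}

\emph{Privacy.} Consider a single attribute $Z=X^{(B,\alpha)}$. Given $Z$, the variables $D_e$ with $e\notin B$ keep their original independent laws, and the $G_e$ among them determine $(G,\rho'')$. Conditioning also on $S$ multiplies each probability of $(G,\rho'')$ by $1$ if $e^*\in B$, and by $\ee^\eps$ or $\ee^{-\eps}$ otherwise. Mixing with the uniform law moves these ratios strictly inside $(\ee^{-\eps},\ee^\eps)$. Hence there is a $\zeta>0$ such that, for all attributes and all possible $s,z,u$,
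\begin{equation}\label{eq:slack}
\PP(u\mid s,z)=\ee^{\pm(\eps-2\zeta)}\,\PP(u\mid z).
\end{equation}

The uniform law on $K\times K$ is invariant under adding $(d,-\alpha d)$ for $d\in K_B$. So $\Xi$ has the law of $(d_B,-\alpha d_B)$ plus an independent vector. Moreover,
\[
\vec\rho\,'-\alpha d_B=(\vec\rho\,'+\alpha\vec T)-\alpha(\vec T+d_B),
\]
and $\vec\rho\,'+\alpha\vec T$ is part of $\vec Z$. Thus $Y'$ can be generated from $\vec Z$ and $\vec T+d_B$ using independent randomness.

Given $(\vec s,\vec z)$ with modes $\vec e$, the vector $\vec T$ is uniform subject to fixed values of $\vec T_B$ and $\Pi_{B,\vec e}\vec T$. By \eqref{eq:flat}, the law of $\vec T+d_B$ is within a factor $\ee^{\pm\zeta}$ of the uniform law on vectors with the given $B$-coordinates. That uniform law depends only on $\vec z$. The variables $(\vec T,\vec\rho\,')$ and $(\vec G,\vec\rho\,'')$ are also independent given $(\vec s,\vec z)$. Hence there is a kernel $P_0$ with
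\[
\PP(\vec u,y'\mid\vec s,\vec z)=\ee^{\pm\zeta}\,P_0(y'\mid\vec z)\prod_i\PP(u_i\mid s_i,z_i).
\]
Compare this with its average over $s_i$ given $z_i$, and use \eqref{eq:slack}. This gives $(\eps,0)$-LIP for user $i$ given $(s_{-i},\vec z)$.

Two cases remain. If the leaked attributes determine $\vec X$, then $Y$ is conditionally independent of $\vec S$. If no attribute leaks, average the inequalities for $X^{(\varnothing,0)}=\rho$ over $\vec\rho$, which is independent of $\vec S$.

\emph{Loss.} We have
\[
\ent(\vec X\mid Y)\le\ent(\Xi)+n\ent(G,\rho''\mid U)
\le2\dim K\,\ln q+O(\ln n)+n\ent(G,\rho''\mid U).
\]
The last conditional entropy tends to zero with $\tau$. Letting $n\to\infty$ and then $\eta,\tau\to0$ proves $\Lcol\le2r\ln q$.

\section{From Protocols to Linear Codes}\label{sec:conv}

We now prove the lower bound in Theorem~\ref{thm:equiv}, and show that equality implies realisability. Take any admissible protocol. In this section $X$, $D$ and $\rho$ denote the data of all $n$ users. Put
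\[
A_\alpha=\rho+\alpha D,\qquad h(\,\cdot\mid\cdot\,)=\frac{\ent(\,\cdot\mid\cdot\,,Y)}{n\ln q}.
\]

\subsection{The lower bound}

\begin{lemma}\label{lem:one}
For $(B,\alpha)\in\mathcal A$ and $e\notin B$, we have $h(D_e\mid D_B,A_\alpha)\ge1-o(1)$ as $n\to\infty$, uniformly over admissible protocols.
\end{lemma}

\begin{proof}
Put $\vec Z=(D_B,A_\alpha)$. Condition on the event that every user's mode is $e$. The modes are independent of $(X,Y)$, so this does not change $h$. Under this conditioning, $(D_e,\vec S)$ is independent of $\vec Z$, and \eqref{eq:kappa} gives
\[
\mi(D_e;\vec S\mid\vec Z)=n(\ln q+\kappa).
\]

For fixed $(s_{-i},\vec z)$, the channel from the $i$-th record to $Y$ is a one-record $(\eps,\delta_n)$-LIP protocol for the original source conditioned on $z_i$. There are finitely many such sources. By Lemma~\ref{lem:delta}, the laws of $Y$ given the different values of $S_i$ all have divergence at most $\kappa+o(1)$ from one common law. Mutual information is at most the average divergence from any common law, whatever the distribution of $S_i$. Thus $\mi(S_i;Y\mid S_{-i},\vec Z)\le\kappa+o(1)$ also under our conditioning.

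The secrets are independent given $\vec Z$, so $\mi(\vec S;Y\mid\vec Z)\le n(\kappa+o(1))$. Finally,
\[
\ent(D_e\mid\vec Z,Y)\ge\mi(D_e;\vec S\mid\vec Z,Y)\ge\mi(D_e;\vec S\mid\vec Z)-\mi(Y;\vec S\mid\vec Z)\ge n(\ln q-o(1)).\qedhere
\]
\end{proof}

Apply the lemma along $B_0\subsetneq\cdots\subsetneq B_r$. The chain rule gives
\begin{equation}\label{eq:chain}
h(D\mid A_\alpha)\ge r-o(1)\qquad(\alpha=0,1,2).
\end{equation}
Any two of $A_0,A_1,A_2$ determine $X$. Therefore
\begin{equation}\label{eq:total}
h(X)=h(A_0)+h(D\mid A_0)\ge h(D\mid A_1)+h(D\mid A_0)\ge2r-o(1).
\end{equation}
This proves $\Lcol\ge2r\ln q$.

\subsection{The case of equality}

For random variables $A,A'$ in a finite abelian group, the \emph{Ruzsa distance} is
\[
d[A;A']=\ent(\tilde A-\tilde A')-\tfrac12\ent(A)-\tfrac12\ent(A'),
\]
where $\tilde A,\tilde A'$ are independent copies of $A,A'$. We need two known results.

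\begin{theorem}[polynomial Freiman--Ruzsa, entropy form \cite{ggmt2}]\label{thm:pfr}
For each prime $q$ there is a constant $c_q$ with the following property. For any random variables $A,A'$ in a finite-dimensional $\FF_q$-vector space, there is a subspace $C$ such that $d[A;U_C]\le c_q\,d[A;A']$, where $U_C$ is uniform on $C$.
\end{theorem}

\begin{lemma}[entropic Balog--Szemer\'edi--Gowers \cite{tao,ggmt1}]\label{lem:bsg}
For jointly distributed $A,A'$ in a finite abelian group, with $Q=A+A'$,
\[
\sum_w\PP(Q=w)\,d[(A\mid Q=w);(A'\mid Q=w)]\le2\mi(A;A')+2\ent(Q)-\ent(A,A').
\]
\end{lemma}

The short proof of the lemma is recalled in Appendix~\ref{app}. Note that
\[
d[A;U_C]=\ent(A\bmod C)+\tfrac12(\ln\#C-\ent(A)),\qquad \ent(A)\le\ent(A\bmod C)+\ln\#C.
\]
It follows that
\begin{equation}\label{eq:coset}
\ent(A\bmod C)\le2d[A;U_C],\qquad \ln\#C\le\ent(A)+2d[A;U_C].
\end{equation}

Suppose $\Lcol=2r\ln q$, and fix $\eta>0$. Choose $n$ and a protocol such that $h(X)\le2r+\eta$ and all the $o(1)$ terms above are at most $\eta$. Implied constants below depend only on the source.

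\emph{Step 1: find a subspace.} By \eqref{eq:chain}, $h(A_\alpha)=h(X)-h(D\mid A_\alpha)\le r+O(\eta)$ for $\alpha=0,1,2$. Together with \eqref{eq:total}, this gives, for distinct $\alpha,\alpha'\in\{0,1,2\}$,
\begin{equation}\label{eq:pair}
h(A_\alpha)=r+O(\eta),\qquad h(A_\alpha\mid A_{\alpha'})=r+O(\eta).
\end{equation}
We have $A_0+A_2=2A_1$, and $q$ is odd. Apply Lemma~\ref{lem:bsg} to $(A_0,A_2)$ given each value of $Y$. By \eqref{eq:pair}, the average Ruzsa distance between the laws of $A_0$ and $A_2$ given $(Y,A_1)$ is $O(\eta n)$. Theorem~\ref{thm:pfr} and \eqref{eq:coset} now give a subspace $C(y,w)$ of $\bigoplus_e\FF^{2n}$ for each value $(y,w)$ of $(Y,A_1)$, such that
\begin{equation}\label{eq:sub}
h\big(A_0\bmod C(Y,A_1)\mid A_1\big)=O(\eta),\qquad \EE\dim C(Y,A_1)\le(r+O(\eta))n.
\end{equation}

\emph{Step 2: weaken the conditioning.} Conditioning on $A_1$ removes too much entropy from $X$, so we replace it by a copy. Draw $W$ from the conditional law of $A_1$ given $(Y,A_0)$, conditionally independently of $X$. Then $(Y,A_0,W)$ has the law of $(Y,A_0,A_1)$, and
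\[
\mi(W;X\mid Y)=\mi(A_1;A_0\mid Y)=O(\eta n).
\]
Let $h'$ denote $h$ with additional conditioning on $W$. For entropies and conditional entropies of functions of $X$, the values of $h$ and $h'$ differ by $O(\eta)$. Put $C=C(Y,W)$, and write a bar for reduction modulo $C$. By \eqref{eq:sub},
\[
h'(\bar A_0)=O(\eta),\qquad \EE\dim C\le(r+O(\eta))n.
\]

\emph{Step 3: place $D$ in few cosets.} Given $(Y,W)$, the pair $(A_2,\bar A_0)$ determines $\bar A_1$. Hence
\begin{align*}
h'(A_1)&=h'(\bar A_1)+h'(A_1\mid\bar A_1)\\
&\ge h'(\bar A_1)+h'(A_1\mid A_2,\bar A_0)\\
&\ge h'(\bar A_1)+h'(A_1\mid A_2)-h'(\bar A_0).
\end{align*}
By \eqref{eq:pair}, this forces $h'(\bar A_1)=O(\eta)$. Since $D=A_1-A_0$, we get $h'(\bar D)=O(\eta)$.

\emph{Step 4: read off a realisation.} Let $B\in\mathcal B$ and $e\notin B$. Given $(Y,W,\bar D,D_B)$, the vector $D$ lies in one coset of $C_B$. Lemma~\ref{lem:one}, applied to $(B,\alpha_B)$, therefore gives
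\[
1-O(\eta)\le h'(D_e\mid D_B)\le h'(\bar D)+\tfrac1n\EE\dim\pi_e(C_B).
\]
So the random subspace $C$ satisfies \eqref{eq:real} in expectation, with scale $n$ and error $O(\eta)$. Take the direct sum of its finitely many values, with multiplicities sufficiently close to proportional to their probabilities. All dimensions in \eqref{eq:real} are additive, so this sum is an $O(\eta)$-realisation. Since $\eta$ was arbitrary, the system is realisable. This completes the proof of Theorem~\ref{thm:equiv}. \hfill$\square$

\begin{remark}
One could instead apply SRLIP to the whole vector of secrets, requiring $\PP(y\mid\vec s,\vec x^J)=\ee^{\pm\eps}\PP(y\mid\vec x^J)$ for every set $J$ of columns. The threshold problem is then undecidable for every real $\eps>0$. To see this, delete $G$, $\rho''$ and $\xi$ from the source, and $\vec U$ from the protocol. Section~\ref{sec:ach} applies with $\zeta=\eps/2$. In Lemma~\ref{lem:one}, the two mutual informations become $n\ln q$ and at most $\eps$. The rest of the proof is unchanged.
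\end{remark}

\section{Conclusions and Future Work}

Whether whole-database sanitisation can be optimised depends on the side channel. When rows leak and a subexponentially vanishing $\delta_n$ is allowed, the polytope that solves the local problem also solves the asymptotic global one. Local protocols are then optimal if all other rows may leak, and can be far from optimal otherwise. When columns leak, comparing the asymptotic optimum with a threshold is undecidable, even for one fixed positive privacy level.

Three questions remain open. First, can $\Lcol$ be approximated to a prescribed accuracy? Our reduction gives no computable gap. Second, what is the loss in the row model for $\delta_n=0$ and $\theta<1$? Remark~\ref{rem:pure} shows that it can differ from \eqref{eq:lp}. Third, our hard sources have many attributes with exact linear dependencies. It would be useful to know whether the column problem becomes decidable for few attributes, or for sources of full support.

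\appendices
\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:group}]
A countable group $\Gamma$ is \emph{sofic} if there is a sequence of maps $\sigma\colon\Gamma\to\operatorname{Sym}(M)$, with $M\to\infty$, such that the following hold for all fixed $g,g'\in\Gamma$. The permutations $\sigma(gg')$ and $\sigma(g)\sigma(g')$ differ at $o(M)$ points, and $\sigma(g)$ has $o(M)$ fixed points if $g\ne1$.

Kharlampovich \cite{kh} constructed a finitely presented solvable group $\Gamma_0$ with undecidable word problem. Solvable groups are sofic, and free products of sofic groups are sofic \cite{es}. So $\Gamma=\Gamma_0*\langle t\rangle$, with $t$ of infinite order, is finitely presented and sofic. Given a word $\omega_0$ in the generators of $\Gamma_0$, put $\omega=\omega_0t\omega_0t^{-1}$. If $\omega_0=1$, then $\omega=1$. Otherwise $\omega$ has infinite order, by the normal form for free products.

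\emph{The system.} Take the presentation complex of $\Gamma$ and attach a cylinder by one end along the loop $\omega$. Let $\gamma$ be the other end. Triangulate and subdivide barycentrically, so that $\gamma$ is a simple cycle without chords. Attach a triangle with a new vertex to every edge, so that each edge lies in a triangle. These steps are effective. They give a finite two-dimensional simplicial complex with fundamental group $\Gamma$, in which $\gamma$ represents the conjugacy class of $\omega$.

Let $\mathcal V$ be the vertex set, let $r=\#\mathcal V$, and let $E$ consist of all vertices and edges. For $Q\subseteq\mathcal V$, let $\operatorname{out}(Q)$ be the set of vertices and edges disjoint from $Q$. Fix an edge $e_\gamma$ of $\gamma$. The family $\mathcal B$ consists of:
\begin{itemize}
\item $\operatorname{out}(Q)$, for every nonempty $Q\subseteq\mathcal V$;
\item for every triangle $\tau$, the set $B_\tau$ formed by $\operatorname{out}(\tau)$ and the three edges of $\tau$;
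\item the set $B_\gamma$ formed by $\operatorname{out}(\gamma)$ and all edges of $\gamma$ except $e_\gamma$.
\end{itemize}
Removing vertices from $Q=\mathcal V$ one at a time gives the required chain of length $r$.

\emph{If $\omega$ has infinite order, the system is realisable.} Using a spanning tree, label the oriented edges by elements $g_{uv}=g_{vu}^{-1}$ of $\Gamma$, so that $g_{uv}g_{vw}=g_{uw}$ on each triangle and the product around $\gamma$ is conjugate to $\omega$. Order the vertices. For $u<v$, let $P_{uv}$ be the permutation matrix of $\sigma(g_{uv})$ over $\FF$, and put $P_{vu}=P_{uv}^{-1}$. Take $V_e=\FF^M$ and
\[
C=\{c:\ c_{uv}=c_u-P_{uv}c_v\text{ for every edge with }u<v\}.
\]
The vertex coordinates are free, so $\dim C=rM$.

For $B=\operatorname{out}(Q)$, the vertex coordinates in $Q$ remain free on $C_B$. Every $e\notin B$ meets $Q$, so $\pi_e(C_B)=\FF^M$.

For $B=B_\tau$ or $B_\gamma$, the vertex coordinates outside $\tau$ or $\gamma$ vanish on $C_B$. Those inside satisfy $c_u=P_{uv}c_v$ along the selected edges, so any one of them determines $c$. For $\gamma$ the selected edges form a path, and $\dim C_B=M$. For a triangle, $P_{uv}P_{vw}-P_{uw}$ has rank $o(M)$, and $\dim C_B=M-o(M)$. If $e$ is an inside vertex, or an edge with exactly one inside endpoint, then $\pi_e$ is injective on $C_B$.

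Since $\gamma$ has no chords, the only remaining case is $B=B_\gamma$ and $e=e_\gamma$. Here the kernel of $\pi_e$ is isomorphic to the fixed space of the product $P_\gamma$ of the permutation matrices around $\gamma$. Its dimension is the number of cycles of $P_\gamma$. As $\omega$ has infinite order, each fixed positive power of $P_\gamma$ has $o(M)$ fixed points. For every fixed $j$, the number of cycles is thus at most $M/j+o(M)$. Hence $\dim\pi_e(C_B)=M-o(M)$, as required.

\emph{If $\omega=1$, the system is not realisable.} Suppose that $C$ is an $\eta$-realisation. Call a dimension or codimension \emph{small} if it is $O(\eta M)$, with a constant that depends only on the complex and $\gamma$.

Put $C[Q]=C_{\operatorname{out}(Q)}$. For $v\notin Q$, the map $\pi_v$ vanishes on $C[Q]$ and has rank at least $(1-\eta)M$ on $C[Q\cup\{v\}]$. Adding a vertex therefore increases the dimension by at least $(1-\eta)M$. Since $C[\varnothing]=0$ and $C[\mathcal V]=C$, we obtain
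\[
\dim C[Q]=M\,\#Q+O(\eta M).
\]
If $e$ is $v$ or an edge at $v$, the kernel of $\pi_e$ on $C[\{v\}]$ consequently has small dimension. Let $L_v$ be a complement in $C[\{v\}]$ to the sum of these kernels. Then $\dim L_v=M+O(\eta M)$, and all these maps $\pi_e$ are injective on $L_v$. All other $\pi_e$ vanish on $L_v$. The vertex coordinates show that the sum of the $L_v$ is direct. So $\bigoplus_{v\in Q}L_v$ has small codimension in $C[Q]$.

For an edge $uv$, define a partial linear map $\psi_{uv}$ from $L_u$ to $L_v$ by
\[
\psi_{uv}(c)=c'\iff\pi_{uv}(c+c')=0.
\]
It is well defined and injective, and its inverse is $\psi_{vu}$.

Let $\tau=uvw$ be a triangle. The space $C'=C_{B_\tau}\cap(L_u\oplus L_v\oplus L_w)$ has small codimension in $C_{B_\tau}$. By \eqref{eq:real} with $e=u$, the $L_u$-components of its elements form a subspace of small codimension in $L_u$. Write an element of $C'$ as $c^u+c^v+c^w$. Its coordinates on the three edges of $\tau$ vanish, so
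\[
c^v=\psi_{uv}c^u,\qquad c^w=\psi_{vw}c^v=\psi_{uw}c^u.
\]
Thus $\psi_{vw}\psi_{uv}$ and $\psi_{uw}$ are defined and equal on a subspace of small codimension. Since every edge lies in a triangle, every $\psi_{uv}$ has a domain of small codimension.

Write $\gamma=v_1v_2\cdots v_\ell v_1$ with $e_\gamma=v_\ell v_1$. This loop is null-homotopic. It can therefore be reduced to the trivial loop by finitely many moves $uvw\leftrightarrow uw$ across triangles and $uvu\leftrightarrow u$ along edges. Each move preserves the composite of the maps $\psi$ on a subspace of small codimension, because preimages of such subspaces under these maps again have small codimension. Hence the composite around $\gamma$ is the identity on a subspace $L'\subseteq L_{v_1}$ of small codimension.

Consider the elements $c=\sum_jc^{v_j}$ of $C_{B_\gamma}\cap\bigoplus_jL_{v_j}$ with $c^{v_1}\in L'$. They form a subspace of small codimension in $C_{B_\gamma}$. For each of them, $c^{v_{j+1}}=\psi_{v_jv_{j+1}}c^{v_j}$ for $j<\ell$. It follows that $\psi_{v_\ell v_1}c^{v_\ell}=c^{v_1}$, which says that $\pi_{e_\gamma}(c)=0$. So $\dim\pi_{e_\gamma}(C_{B_\gamma})=O(\eta M)$. For sufficiently small $\eta$ this contradicts \eqref{eq:real}.
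\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bsg}]
We follow \cite{ggmt1}. Let $(A_1,A_1')$ and $(A_2,A_2')$ be conditionally independent copies of $(A,A')$ given $Q$. Put $V=A_1-A_2'=A_2-A_1'$. Submodularity gives
\[
\ent(V)+\ent(V,A_1,A_1')\le\ent(V,A_1)+\ent(V,A_1').
\]
The second term on the left equals $2\ent(A,A')-\ent(Q)$. Each term on the right is at most $\ent(A)+\ent(A')$. Therefore $\ent(V\mid Q)\le\ent(V)\le2\mi(A;A')+\ent(Q)$. Subtracting $\ent(A\mid Q)=\ent(A'\mid Q)=\ent(A,A')-\ent(Q)$ proves the lemma.
\end{proof}

\end{document}
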